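# A sharp logarithmic threshold for the Picard-CSCS iteration method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard-CSCS method solves $Ax-|x|=b$, with $A=C+S$ Toeplitz, by taking $l_k$ steps of the circulant and skew-circulant splitting iteration in the $k$-th Picard step. Its known convergence theorem requires $l_k$ to be large in terms of $A$ and the shift. We ask what happens when $l_k$ is prescribed without reference to either. Suppose that the eigenvalues of $C$ and $S$ have real parts at least $m>1/2$. Then one inner step always gives global convergence, but a larger number may not. For a constant number $l$ of inner steps, the threshold on $m$ that guarantees convergence for all orders and shifts is $\frac1{3\pi}\log l+O(1)$. For matrices of order $n$, the threshold that covers all constant $l$ and all shifts is $\frac1{2\pi}\log n+O(1)$. The lower bounds come from uniquely solvable real equations on which the method fails for almost every real initial vector. For arbitrary sequences $l_k\le L$, the threshold is of order $\log L$.

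**MSC.** 65F10, 65H10, 15B05.

## 1. Introduction

We consider the absolute value equation (AVE)
$$Ax-|x|=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,\tag{1.1}$$
where $A$ is Toeplitz and $|x|$ is taken componentwise; see [7] for a survey of AVEs. The matrix $A$ is the sum of a circulant matrix $C$ and a skew-circulant matrix $S$ with equal diagonals. Ng's CSCS iteration [12] alternates between $\sigma I+C$ and $\sigma I+S$, at a cost of $O(n\log n)$ per step. For linear systems it converges for every shift $\sigma>0$ if $C$ and $S$ are positive definite.

Bai and Yang [2] used a splitting iteration of this type as the inner solver of a Picard iteration for weakly nonlinear systems, and Zhu and Zhang [17] gave a Toeplitz version. Salkuyeh [14] carried the idea over to AVEs, and Gu, Huang, Li, Wang and Li [6] introduced the Picard-CSCS method for (1.1). Let $\mathcal M$ be the CSCS iteration matrix, let $C$ and $S$ be positive definite, and let $\|A^{-1}\|<1$. It is proved in [6, Section 3.1] that the method converges if the numbers $l_k$ of inner steps satisfy $\liminf l_k\ge s_0$, where
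$$\|\mathcal M^s\|<\frac{1-\|A^{-1}\|}{1+\|A^{-1}\|}\qquad\text{for all }s\ge s_0.\tag{1.2}$$
The number $s_0$ depends on the problem, and it tends to infinity as $\sigma\to0$ or $\sigma\to\infty$. The experiments in [6], however, allow at most 15 inner steps, and the difficulty of choosing $l_k$ is the reason given there for introducing a second method.

For two-stage methods in general, convergence with any number of inner steps is known under sign or $H$-matrix conditions; see Lanzkron, Rose and Szyld [8] and Frommer and Szyld [5] for linear systems, and Bai [1] for weakly nonlinear ones. Under the conditions of [8], additional inner steps reduce the spectral radius. Positive definiteness of $C$ and $S$ supplies no such order structure.

This suggests the following question. *How positive must $C$ and $S$ be for the Picard-CSCS method to converge with a prescribed number of inner steps, whatever the shift and the norm of $A$?*

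Let $\mathcal T_n(m)$ be the set of Toeplitz matrices of order $n$ for which all eigenvalues of $C$ and $S$ have real parts at least $m$. If $m>1/2$, then $\|A^{-1}\|<1$ and (1.1) is strongly monotone; see [16] for other methods for real monotone AVEs. It is easy to see that $l_k\equiv1$ then gives convergence, and by (1.2) so does every sufficiently large constant number. We show that intermediate numbers can fail, and we determine the threshold on $m$.

* For arbitrary $l_k\le L$ and every shift, the method converges globally if $2m>\min\{\sqrt L,\ 1+3\lceil\log_2L\rceil\}$ (Theorem 3.1).
* For $l_k\equiv l$, it converges globally if $m>\frac1{2\pi}\log N+K_0$, where $K_0$ is an absolute constant and
$$N=\max\Big\{1,\ \min\big\{n,\ \sqrt{\sigma l/m},\ l^{2/3}\big\}\Big\}.\tag{1.3}$$
This is Theorem 3.2.
* The worst-case threshold is $\frac1{3\pi}\log l+O(1)$ for given $l$, and $\frac1{2\pi}\log n+O(1)$ for given $n$ and arbitrary constant $l$. For fixed $\sigma$ and $l\to\infty$ it is $\frac1{4\pi}\log(\sigma l/\log l)+O(1)$. Real Toeplitz matrices give all three lower bounds (Theorem 4.1 and Corollary 4.2).

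The proofs treat the outer iteration as a sample-and-hold device acting on the inner one. The aliasing formula and the small-gain argument used for this are standard in control theory [3]. The energy identity is the usual one for Peaceman–Rachford iterations [9], and the case $l_k\equiv1$ is the Davis–Yin splitting [4] with relaxation parameter 2. To our knowledge, the logarithmic thresholds and the divergent examples are new.

Section 2 collects the tools. Section 3 proves the convergence theorems. Section 4 constructs the divergent examples and treats a fractional diffusion equation. Section 5 concludes.

## 2. Preliminaries

Throughout, $\langle x,y\rangle=y^Hx$, norms are Euclidean, and $\log$ is the natural logarithm. The constants in $O(\cdot)$ and $\lesssim$ are absolute.

### 2.1. Preliminary results

We will use the following observation twice. If $\sum_{i\ge k}a_i^2\le Ka_k^2$ for all $k$, then the tails $R_k=\sum_{i\ge k}a_i^2$ satisfy $R_{k+1}\le(1-1/K)R_k$. Hence $a_k\to0$ R-linearly.

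**Lemma 2.1** (Spijker [15]). *If $F$ is a quotient of polynomials of degree at most $d$ and has no poles on the unit circle, then $\int_{|z|=1}|F'(z)|\,|dz|\le2\pi d\max_{|z|=1}|F(z)|$.*

The next lemma is the equispaced case of Hilbert's inequality; compare [11].

**Lemma 2.2.** *Let $z_j$ be the $l$ roots of $z^l=\zeta$, where $|\zeta|=1$. For any vectors $p_j,q_j\in\mathbb C^d$,*
$$\Big|\sum_{j\ne k}\frac{\langle p_j,q_k\rangle}{1-z_j\bar z_k}\Big|\le\frac l2\Big(\sum_j\|p_j\|^2\Big)^{1/2}\Big(\sum_j\|q_j\|^2\Big)^{1/2}.$$

*Proof.* Let $w=e^{2\pi\mathrm i/l}$. With the roots in cyclic order, the matrix with zero diagonal and entries $(1-z_j\bar z_k)^{-1}$ is circulant. Its eigenvalues are $E_s=\sum_{r=1}^{l-1}w^{rs}/(1-w^r)$ for $0\le s<l$. We have $E_0=(l-1)/2$, $E_1=E_0-(l-1)$, and $E_{s+1}=E_s+1$ for $1\le s<l-1$. So its norm is at most $l/2$. Apply this in each coordinate and use the Cauchy–Schwarz inequality. ∎

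For $e\in\ell^2(\mathbb Z;\mathbb C^n)$ define
$$[e]^2=\sup_{s\ge1}\frac1s\sum_{t\in\mathbb Z}\|e_{t+s}-e_t\|^2 .$$
This is a discrete Besov seminorm. The following proof uses the dyadic decomposition of Rademacher and Menshov, in the spirit of the comparison between Besov norms and quadratic variation [13].

**Lemma 2.3.** *Partition $\mathbb Z$ into blocks of at most $L\ge2$ consecutive integers. Let $\hat t$ be the first element of the block containing $t$, and put $\hat e_t=e_{\hat t}$. Then $[\hat e]\le(1+3p)[e]$, where $p=\lceil\log_2L\rceil$.*

*Proof.* We first show that integer intervals $[a_i,b_i]$ with disjoint interiors and lengths less than $2^q$ satisfy
$$\sum_i\|e_{b_i}-e_{a_i}\|^2\le2q^2[e]^2.\tag{2.1}$$
Fix $r\in\{0,\dots,2^q-1\}$. Call $[r+j2^u,\,r+(j+1)2^u]$ dyadic, for $j\in\mathbb Z$ and $0\le u<q$. Each $[a_i,b_i]$ is the union of its maximal dyadic subintervals, and at most two of these have any given length. By the Cauchy–Schwarz inequality, the left side of (2.1) is at most $2q$ times the sum of the squared increments of $e$ over all dyadic intervals. On averaging over $r$, each of the $q$ lengths contributes at most $[e]^2$ to this sum. This proves (2.1).

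Let $s\le L$. As $t$ runs through a residue class modulo $s$, the intervals $[\hat t,\widehat{t+s}]$ have disjoint interiors and lengths less than $2^{p+1}$. Thus
$$\frac1s\sum_t\|\hat e_{t+s}-\hat e_t\|^2\le2(p+1)^2[e]^2\le(1+3p)^2[e]^2 .$$

Let $s>L$. Apply (2.1) to the intervals $[\hat t,t]$ of each length $1,\dots,L-1$ separately. This gives $\|e-\hat e\|_{\ell^2}^2\le2Lp^2[e]^2$, and therefore
$$s^{-1/2}\|\hat e_{\cdot+s}-\hat e\|_{\ell^2}\le[e]+2s^{-1/2}\|e-\hat e\|_{\ell^2}\le(1+2\sqrt2\,p)[e].\qquad∎$$

### 2.2. The CSCS iteration method

Let $A=C+S\in\mathcal T_n(m)$ with $m>0$. Since $C$ and $S$ are normal, their Hermitian parts satisfy $C_0\succeq mI$ and $S_0\succeq mI$. In particular, $\|Ax\|\ge2m\|x\|$.

One CSCS step with right-hand side $\eta$ takes $x$ to $x'$ through
$$(\sigma I+C)y=(\sigma I-S)x+\eta,\qquad(\sigma I+S)x'=(\sigma I-C)y+\eta.\tag{2.2}$$
Put $W=\sigma I+S$. Then $x'=\mathcal Mx+\mathcal G\eta$, where
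$$\mathcal M=W^{-1}(\sigma I-C)(\sigma I+C)^{-1}(\sigma I-S),\qquad\mathcal G=2\sigma W^{-1}(\sigma I+C)^{-1},\qquad I-\mathcal M=\mathcal GA.$$

With $q=Cy-\eta$, the step reads $(\sigma I-S)x=\sigma y+q$ and $Wx'=\sigma y-q$. Adding these equations gives
$$W(x'-x)=2\sigma(y-x).\tag{2.3}$$
For a second step, marked by tildes, expansion of the inner products gives
$$\langle Wx,W\tilde x\rangle-\langle Wx',W\tilde x'\rangle=2\sigma\big(2\langle S_0x,\tilde x\rangle+2\langle C_0y,\tilde y\rangle-\langle\eta,\tilde y\rangle-\langle y,\tilde\eta\rangle\big).\tag{2.4}$$
When the two steps coincide, minimizing over $y$ yields
$$\|Wx\|^2-\|Wx'\|^2\ge\frac\sigma m\big(4m^2\|x\|^2-\|\eta\|^2\big).\tag{2.5}$$
In particular, the spectral radius of $\mathcal M$ is less than 1.

Define $H(z)=(zI-\mathcal M)^{-1}\mathcal G$. Let $\Delta$ be the open disc with radius $\rho=4\sigma/(m+4\sigma)$ and centre $1-\rho$. Equivalently,
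$$\Delta=\Big\{z:\ 1-|z|^2>\frac m{4\sigma}|1-z|^2\Big\}.$$

**Lemma 2.4.** *All eigenvalues of $\mathcal M$ lie in $\Delta$. Moreover, $\|H(z)\|\le1/m$ for $z\notin\Delta$, and $\|H(z)\|\le1/(2m)$ for $|z|\ge1$.*

*Proof.* Suppose that $zX=\mathcal MX+\mathcal G\eta$, and let $Y$ be the intermediate vector in (2.2). By (2.3) and (2.4),
$$(z-1)WX=2\sigma(Y-X),\qquad\langle S_0X,X\rangle+\langle C_0Y,Y\rangle-\operatorname{Re}\langle\eta,Y\rangle=\frac{1-|z|^2}{4\sigma}\|WX\|^2.\tag{2.6}$$
For $|z|\ge1$ this gives $m\|X\|^2+m\|Y\|^2\le\|\eta\|\|Y\|$. Hence $\|X\|\le\|\eta\|/(2m)$ and $\|Y\|\le\|\eta\|/m$.

For $z\notin\Delta$ with $z\ne1$, the last expression in (2.6) is at most $\frac m4\|Y-X\|^2\le\frac m2(\|X\|^2+\|Y\|^2)$. Hence $\|X\|\le\|\eta\|/m$. Taking $\eta=0$ shows that $z$ is not an eigenvalue. ∎

## 3. Convergence of the Picard-CSCS iteration method

We recall the method of [6].

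**Algorithm 1 (Picard-CSCS).** *Choose $x^{(0)}\in\mathbb C^n$, a shift $\sigma>0$ and positive integers $l_k$. For $k=0,1,\dots$, obtain $x^{(k+1)}$ from $x^{(k)}$ by $l_k$ steps (2.2), all with $\eta=|x^{(k)}|+b$.*

For $m>1/2$, the map $x\mapsto A^{-1}(|x|+b)$ is a contraction, so (1.1) has a unique solution $x^*$. Put
$$\varphi(e)=|x^*+e|-|x^*|.$$
This map is 1-Lipschitz and $\varphi(0)=0$. The errors $e^{(k)}=x^{(k)}-x^*$ obey the same algorithm with $\eta=\varphi(e^{(k)})$.

### 3.1. Variable numbers of inner steps

**Theorem 3.1.** *Let $A\in\mathcal T_n(m)$, let $L$ be a positive integer, and suppose that*
$$2m>\kappa(L):=\min\{\sqrt L,\ 1+3\lceil\log_2L\rceil\}.$$
*For every $\sigma>0$, every $b$ and $x^{(0)}$, and every sequence with $1\le l_k\le L$, Algorithm 1 converges R-linearly to $x^*$.*

*Proof.* Sum (2.5) over the inner steps of one outer step. Keeping only the first of the terms $4m^2\|x\|^2$, we obtain
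$$\|We^{(k)}\|^2-\|We^{(k+1)}\|^2\ge\frac\sigma m(4m^2-l_k)\|e^{(k)}\|^2.\tag{3.1}$$
This settles the case $2m>\sqrt L$.

Now let $L\ge2$ and $2m>1+3p$, where $p=\lceil\log_2L\rceil$. Number all inner iterates consecutively by $t\ge0$, and let $e_t$ be their errors. Thus $e_{t_k}=e^{(k)}$ for $t_k=l_0+\dots+l_{k-1}$. Put $e_t=0$ for $t<0$. Partition $\mathbb Z$ into the blocks $[t_k,t_{k+1})$ and the negative singletons. Then
$$e=v+\mathcal H\eta,\qquad\eta_t=\varphi(\hat e_t),\qquad(\mathcal H\eta)_t=\sum_{s\ge0}\mathcal M^s\mathcal G\,\eta_{t-1-s},$$
where $v_t=\mathcal M^te_0$ for $t\ge0$ and $v_t=0$ for $t<0$.

Assume first that $l_k=1$ for all large $k$. Then $e\in\ell^2$ by (3.1), so $[e]<\infty$. The convolution $\mathcal H$ commutes with shifts, and by Lemma 2.4 and Parseval's identity its $\ell^2$ norm is at most $1/(2m)$. Also $[\eta]\le[\hat e]$, because $\varphi$ is 1-Lipschitz. Lemma 2.3 now gives
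$$[e]\le[v]+\frac{1+3p}{2m}[e].$$
Hence $[e]$ is bounded by a multiple of $\|e_0\|$. On the other hand,
$$\|e_{t_k+1}-e_{t_k}\|=\big\|\mathcal G\big(\varphi(e^{(k)})-Ae^{(k)}\big)\big\|\ge\frac{2m-1}{\|\mathcal G^{-1}\|}\|e^{(k)}\|.$$
Taking $s=1$ in the definition of $[e]$, we conclude that
$$\sum_{k\ge0}\|e^{(k)}\|^2\le K\|e^{(0)}\|^2,\tag{3.2}$$
where $K$ depends only on $A$, $m$, $\sigma$ and $L$.

Every finite part of an arbitrary sequence $(l_k)$ can be continued by ones, so (3.2) holds for all sequences bounded by $L$. Restarting at each $k$ and using the observation in Section 2.1 proves R-linear convergence. ∎

**Remark.** The theorem covers any inner stopping rule that takes between $1$ and $L$ steps. For $L=1$ the condition $m>1/2$ is sharp: $I\in\mathcal T_n(1/2)$, and $x-|x|=(1,\dots,1)^T$ has no solution.

### 3.2. A constant number of inner steps

For $l_k\equiv l$ the errors satisfy
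$$e^{(k+1)}=\mathcal M^le^{(k)}+(I-\mathcal M^l)A^{-1}\varphi(e^{(k)}).\tag{3.3}$$
The transfer function of the linear part is
$$H_l(\zeta)=(\zeta I-\mathcal M^l)^{-1}(I-\mathcal M^l)A^{-1}.$$

**Theorem 3.2.** *There is an absolute constant $K_0\ge1/2$ with the following property. For $m>0$, $A\in\mathcal T_n(m)$, $\sigma>0$, $l\ge1$, and $N$ as in (1.3),*
$$\max_{|\zeta|=1}\|H_l(\zeta)\|\le\frac1m\Big(\frac1{2\pi}\log N+K_0\Big).\tag{3.4}$$
*If $m>\frac1{2\pi}\log N+K_0$, then Algorithm 1 with $l_k\equiv l$ converges R-linearly to $x^*$ for every $b$ and $x^{(0)}$.*

Dividing $C$, $S$ and $\sigma$ by $m$ leaves $\mathcal M$ unchanged and multiplies $H$ and $H_l$ by $m$. In proving (3.4) we therefore take $m=1$. By continuity, we may also assume that $\zeta=e^{\mathrm i\omega}\ne1$, with $-\pi\le\omega<\pi$.

Write the roots of $z^l=\zeta$ as $z_j=e^{\mathrm i\theta_j}$, where $\theta_j=(\omega+2\pi j)/l$. All sums over $j$ are restricted to $-\pi\le\theta_j<\pi$. Expand $(1+w+\dots+w^{l-1})/(\zeta-w^l)$ in partial fractions and substitute $w=\mathcal M$. This gives the aliasing formula
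$$H_l(\zeta)=\sum_jc_jH(z_j),\qquad c_j=\frac{1-\zeta}{l\zeta}\,\frac{z_j}{1-z_j}.\tag{3.5}$$

We have $|c_0|\le1$. For $j\ne0$, the identity $z_j/(1-z_j)=-\frac12+\frac{\mathrm i}2\cot(\theta_j/2)$ and elementary estimates give
$$|1-z_j|\ge\frac{2|j|}l,\qquad|c_j|\le\frac1{|j|},\qquad c_j=\frac{1-\zeta}\zeta\,\frac{\mathrm i}{2\pi j}+O\Big(\frac1{j^2}+\frac1l\Big).\tag{3.6}$$
The index set is symmetric up to at most two elements, and $N\le l$. Hence
$$\sum_{|j|\le N}|c_j|\le\frac2\pi\log N+O(1),\qquad\sum_{|j|\le N}c_j=O(1).\tag{3.7}$$

Fix unit vectors $f,g$, and put $h(z)=\langle H(z)f,g\rangle$. Let $X_j=H(z_j)f$, let $Y_j$ be the corresponding intermediate vector in (2.2), and set $U_j=WX_j$ and $V_j=Y_j-X_j$. By (2.6),
$$\|X_j\|^2+\|Y_j\|^2\le\langle S_0X_j,X_j\rangle+\langle C_0Y_j,Y_j\rangle=\operatorname{Re}\langle f,Y_j\rangle\le1,\qquad V_j=\frac{z_j-1}{2\sigma}U_j.\tag{3.8}$$

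The vectors $U_j$ are almost orthogonal in the following sense.

**Lemma 3.3.** *For all scalars $a_j$,*
$$\Big\|\sum_ja_jU_j\Big\|^2\le\sum_j|a_j|^2\big(\|U_j\|^2+4\sigma l\big).$$

*Proof.* Let $p_j=(S_0^{1/2}X_j,\,C_0^{1/2}Y_j)$. By (2.4),
$$(1-z_j\bar z_k)\langle U_j,U_k\rangle=2\sigma\big(2\langle p_j,p_k\rangle-\langle f,Y_k\rangle-\langle Y_j,f\rangle\big).$$
By (3.8), the vectors $p_j$ and $Y_j$ have norm at most 1. Applying Lemma 2.2 to each of the three terms bounds the off-diagonal part of $\sum_{j,k}a_j\bar a_k\langle U_j,U_k\rangle$ by $2\sigma\cdot4\cdot\frac l2\sum_j|a_j|^2$. ∎

**Lemma 3.4.** $\ \big|\sum_{|j|\le N}c_jh(z_j)\big|\le\frac1{2\pi}\log N+O(1)$.

*Proof.* The case $N=1$ is immediate, so assume $1<N\le\sqrt{\sigma l}$. Let $u$ be a unit vector. Choose $b_j$ with $|b_j|=|c_j|$ and $b_j\langle V_j,u\rangle\ge0$. Apply Lemma 3.3 with $a_j=b_j(z_j-1)/(2\sigma)$ for $|j|\le N$, and $a_j=0$ otherwise. Since $|a_j|\le1/(\sigma l)$,
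$$\Big(\sum_{|j|\le N}|c_j||\langle V_j,u\rangle|\Big)^2\le\sum_{|j|\le N}|c_j|^2\|V_j\|^2+\frac{4(2N+1)}{\sigma l}=O(1).\tag{3.9}$$

Put $P_j=(X_j+Y_j)/2$. By (3.8), $2\|P_j\|^2\le\operatorname{Re}\langle f,P_j\rangle+\frac12|\langle V_j,f\rangle|$. Completing the square gives
$$\|P_j-f/4\|^2\le\tfrac1{16}+\tfrac14|\langle V_j,f\rangle|\le\big(\tfrac14+\tfrac12|\langle V_j,f\rangle|\big)^2.$$
Since $X_j=P_j-V_j/2$, it follows that
$$\big|h(z_j)-\tfrac14\langle f,g\rangle\big|\le\tfrac14+\tfrac12|\langle V_j,f\rangle|+\tfrac12|\langle V_j,g\rangle|.$$
Multiply by $|c_j|$ and sum. The claim follows from (3.7) and from (3.9) with $u=f$ and $u=g$. ∎

**Lemma 3.5.** $\ \sum_{|j|>N}c_jh(z_j)=O(1)$.

*Proof.* *Case 1: $\sigma l\le1$ or $N=l^{2/3}$.* By (3.6) and (3.8), $\|U_j\|\lesssim\sigma l/|j|$. Also $\|W^{-1}\|\le1/(\sigma+1)$. Lemma 3.3 gives
$$\Big\|\sum_{|j|>N}c_jX_j\Big\|^2\lesssim\frac1{(\sigma+1)^2}\Big(\frac{\sigma^2l^2}{N^3}+\frac{\sigma l}N\Big).$$
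This is $O(1)$ if $\sigma l\le1$. It is also $O(1)$ if $\sigma l>1$ and $N=l^{2/3}$, because then $\sigma\ge l^{1/3}$.

In the remaining cases $\sigma l>1$, and $N=n$ or $N=\sqrt{\sigma l}$. We replace the cutoff at $N$ by a rational filter. Put
$$\delta=\frac N{4l}\le\frac14,\qquad\psi(z)=\Big(\frac{z-1}{z-1+\delta}\Big)^3,\qquad F(z)=\frac{z\,\psi(z)h(z)}{1-z}.$$
On the unit circle, $|z-1+\delta|^2=(1-\delta)|1-z|^2+\delta^2$. Therefore
$$|\psi(z)|\lesssim|1-z|/\delta,\qquad|1-\psi(z)|\lesssim\delta/|1-z|,\qquad|F(z)|\lesssim1/\delta.$$
Consequently,
$$\sum_{|j|\le N}|c_j\psi(z_j)|\lesssim\frac N{l\delta}\lesssim1,\qquad\sum_{|j|>N}|c_j||1-\psi(z_j)|\lesssim\sum_{|j|>N}\frac{l\delta}{j^2}\lesssim1.$$
In view of (3.5), it suffices to bound $T=l^{-1}\sum_jF(z_j)$. The function $F$ is rational of degree at most $n+3$, has no poles in $|z|\ge1$, and vanishes at infinity.

*Case 2: $N=n$.* The mean of $F$ over the unit circle is $F(\infty)=0$. Divide the circle into $l$ equal arcs centred at the $z_j$, and compare $F(z_j)$ with the mean of $F$ on its arc. By Lemma 2.1,
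$$|T|\le\frac1l\int_{|z|=1}|F'(z)|\,|dz|\lesssim\frac{n+3}{l\delta}\lesssim1.$$

*Case 3: $N=\sqrt{\sigma l}$.* Here $1/l<\sigma\le l$, so
$$\delta=\tfrac14\sqrt{\sigma/l}\le\tfrac14\min\{\sigma,1\}\le\rho/2.$$
Together with Lemma 2.4, this shows that all poles of $F$ lie in $\Delta$. The function
$$R(z)=\frac{F(z)z^{l-1}}{z^l-\zeta}$$
decays like $z^{-2}$ at infinity. Its only poles outside $\Delta$ are the $z_j$, with residues $F(z_j)/l$. Hence $|T|\le\frac1{2\pi}\int_{\partial\Delta}|R|\,|dz|$.

On $\partial\Delta\setminus\{1\}$ we have $|h|\le1$ and $1-|z|^2=|1-z|^2/(4\sigma)$. Moreover,
$$\frac{|z|^l}{|z^l-\zeta|}\le\frac{|z|^l}{1-|z|^l}\le\frac2{l(1-|z|^2)},\qquad|z-1+\delta|^2=\Big(1-\frac\delta\rho\Big)|1-z|^2+\delta^2.$$
Therefore $|R(z)|\le(8\sigma/l)\big(\frac12|1-z|^2+\delta^2\big)^{-3/2}$. The distance $|1-z|$ is comparable to the length of the shorter arc of $\partial\Delta$ from $1$ to $z$. Integration gives $|T|\lesssim\sigma/(l\delta^2)=16$. ∎

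*Proof of Theorem 3.2.* Since $f$ and $g$ were arbitrary, (3.4) follows from (3.5) and Lemmas 3.4 and 3.5.

Suppose now that the maximum $\gamma$ in (3.4) is less than 1. The solution of (3.3) is the sum of $\mathcal M^{lk}e^{(0)}$ and a causal convolution of $(\varphi(e^{(k)}))_k$ with symbol $H_l$. By Parseval's identity, for every $r$,
$$(1-\gamma)\Big(\sum_{k\le r}\|e^{(k)}\|^2\Big)^{1/2}\le\Big(\sum_{k\ge0}\|\mathcal M^{lk}\|^2\Big)^{1/2}\|e^{(0)}\|.$$
This is an estimate of the form (3.2), and R-linear convergence follows as before. ∎

**Remark.** Both theorems use only the inequalities $C_0,S_0\succeq mI$ and the Lipschitz constant of $|\cdot|$. They therefore hold for any splitting $A=C+S$ satisfying these inequalities and any 1-Lipschitz nonlinearity.

## 4. Examples

### 4.1. Toeplitz equations on which the method fails

The coefficient $1/(2\pi)$ in Theorem 3.2 is attained by real Toeplitz matrices, with the absolute value as the nonlinearity.

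**Theorem 4.1.** *There is an absolute constant $K_1$ with the following property. Let $m>1/2$, $\sigma>0$ and positive integers $l,n$ satisfy*
$$N:=\sqrt{\sigma l/m}\le l^{2/3},\qquad N\le n\le2N,\qquad m<\frac1{2\pi}\log N-K_1.$$
*Then there are a real $A\in\mathcal T_n(m)$ and $b\in\mathbb R^n$ such that (1.1) has the unique solution $x^*=(1,\dots,1)^T$, but Algorithm 1 with $l_k\equiv l$ fails to converge for Lebesgue-almost every $x^{(0)}\in\mathbb R^n$.*

*Proof.* By enlarging $K_1$, we may assume $N\ge16$. In Steps 1–4 we work in $\mathcal T_n(1)$ with the normalized shift $\sigma/m$, again denoted by $\sigma$. Thus
$$\sigma l=N^2,\qquad\sigma/l\le1/N,\tag{4.1}$$
and $N$ agrees with (1.3). We take $\omega=-\pi$, so that $\zeta=-1$, $\theta_j=(2j-1)\pi/l$ and $z_{1-j}=\bar z_j$. We also take $f=g=n^{-1/2}(1,\dots,1)^T$.

*Step 1: the matrices.* The vectors $n^{-1/2}(e^{\mathrm i\gamma r})_{r=0}^{n-1}$ with $e^{\mathrm i\gamma n}=-1$ form an orthonormal basis, and the matrices diagonal in this basis are the skew-circulant ones. Call the squared modulus of the inner product of a basis vector with $f$ its *weight*. The weights equal $1/(n^2\sin^2(\gamma/2))$ and sum to 1.

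Put $J=\lfloor N/8\rfloor$. For $0\le k\le J$, consider the conjugate pair with $\gamma=\pi\pm\gamma_k$, where $\gamma_k=(2k+1)\pi/n$ for even $n$ and $\gamma_k=(2k+2)\pi/n$ for odd $n$. Then $\gamma_k\le\pi/2$, and both vectors of pair $k$ have weight $w_k=1/(n^2\cos^2(\gamma_k/2))\le2/n^2$. For $1\le j,k\le J$,
$$n^2w_j=1+O(j^2/n^2),\qquad|w_k-w_j|\lesssim|k-j|(k+j)/n^4.\tag{4.2}$$

Define $\beta\in(0,1/4)$ by $\cot\pi\beta=2n^2/N^2$. This value lies in $[2,8]$, so $\beta$ is bounded away from zero. Put $\xi_k=\theta_k-2\pi\beta/l$. For a large parameter $\mu$, let
$$C=I+\mu(I-ff^T),$$
and let $S$ be the skew-circulant matrix with the eigenvalues

* $1+\mu(n-1)/2$ on both vectors of pair $0$;
* $1\pm\mathrm i\sigma\cot(\xi_k/2)$ on pair $k$, for $1\le k\le J$;
* $1$ on all other basis vectors.

Both matrices are real and have trace $n+\mu(n-1)$. They are therefore the circulant and skew-circulant parts of $C+S$, and $C+S\in\mathcal T_n(1)$.

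*Step 2: the limit $\mu\to\infty$.* Fix $z=e^{\mathrm i\theta}\ne1$ and a unit vector $\eta$. Let $X=H(z)\eta$, with intermediate vector $Y$. By (2.6), $\langle CY,Y\rangle\le1$. Hence $Y=yf+o(1)$ with $y=\langle Y,f\rangle$. Also, (2.3) gives
$$X=2\sigma\big(\sigma(z+1)I+(z-1)S\big)^{-1}Y.$$
The matrices taking $Y$ to $X$ and to $(\sigma I-S)X$ both have finite limits as $\mu\to\infty$. Take the inner product of the first equation in (2.2) with $f$. We obtain $Z(z)y=\langle\eta,f\rangle+o(1)$, where
$$Z(z)=1+\sum w\,p(\lambda,\theta),\qquad p(\lambda,\theta)=\sigma\,\frac{\lambda\cos(\theta/2)+\mathrm i\sigma\sin(\theta/2)}{\sigma\cos(\theta/2)+\mathrm i\lambda\sin(\theta/2)}.$$
The sum runs over the basis vectors, with their weights $w$ and limiting eigenvalues $\lambda$; on pair $0$ we have $\lambda=\infty$. Since $\operatorname{Re}p\ge0$, we have $\operatorname{Re}Z\ge1$. Therefore $H(z)$ tends to a matrix of the form $X_\infty(z)f^T$.

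Put $h_\infty(z)=\langle X_\infty(z),f\rangle$. The identity
$$\frac{2\sigma}{\sigma(z+1)+(z-1)\lambda}=\frac{z+1}{2z}-\frac{z-1}{2z\sigma}\,p(\lambda,\theta)$$
gives
$$h_\infty(z)=\frac{z+1}{2zZ}-\frac{(z-1)(Z-1)}{2z\sigma Z}=\frac1{Z(z)}+O\big(|z-1|(1+\sigma^{-1})\big).\tag{4.3}$$

*Step 3: the values $Z(z_j)$.* We claim that
$$Z(z_j)=2-2\mathrm i+O(1/j+j/N)\qquad\text{for }1\le j\le J/2.\tag{4.4}$$
Write $t=\tan(\theta_j/2)$, which is comparable to $j/l$.

The eigenvalue $1$ has total weight $1-O(1/N)$. By (4.1), $|p(1,\theta_j)-1|\le t(\sigma+\sigma^{-1})\lesssim j/N$. So this eigenvalue contributes $1+O(j/N)$ to $Z$. Pair $0$ contributes $2w_0\sigma/(\mathrm it)=O(1/j)$.

For the other pairs, let $\xi=\pm\xi_k$ and $\lambda_0=\mathrm i\sigma\cot(\xi/2)$. Let $D=\sigma\sin\frac{\xi-\theta}2/\sin\frac\xi2$, which is real. Direct calculation gives
$$p(\lambda_0,\theta)=\mathrm i\sigma\cot\frac{\xi-\theta}2,\qquad|p(1+\lambda_0,\theta)-p(\lambda_0,\theta)|=\frac{\sigma^2}{|D|\,|D+\mathrm i\sin\frac\theta2|}\le\frac{\sin^2\frac\xi2}{\sin^2\frac{\xi-\theta}2}.$$
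For $\theta=\theta_j$, the angle $(\xi-\theta)/2$ equals $\pi(k-j-\beta)/l$ or $-\pi(k+j-1-\beta)/l$. Its modulus is at most $\pi/2$. Replacing $1+\lambda_0$ by $\lambda_0$ in all these pairs therefore changes $Z$ by at most a constant times
$$\frac1{n^2}\sum_{k=1}^J\frac{k^2}{(k-j-\beta)^2}\lesssim\frac{J+j^2}{n^2}\lesssim\frac jN.$$
Next replace each $\cot x$ by $1/x$. The error is $O(\sigma J^2/(n^2l))=O(1/N)$. What remains is
$$\frac{\mathrm iN^2}\pi\sum_{k=1}^Jw_kd_k,\qquad d_k=\frac1{k-j-\beta}-\frac1{k+j-1-\beta}.$$

We have $|d_k|\lesssim j/((1+|k-j|)(k+j))$. By (4.2), replacing every $w_k$ by $w_j$ costs $O(N^2jJ/n^4)=O(j/N)$. Finally, the partial fraction expansion of the cotangent gives
$$\sum_{k=1}^Jd_k=\sum_{r=1-J-j}^{J-j}\frac1{r-\beta}+O(1/j)=-\pi\cot\pi\beta+O(1/j+j/N).$$
By (4.2) and the choice of $\beta$, these pairs contribute $-2\mathrm i+O(1/j+j/N)$. This proves (4.4).

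*Step 4: summation.* From (4.1), (4.3), (4.4) and $|Z|\ge1$, we obtain
$$h_\infty(z_j)=\frac{1+\mathrm i}4+O(1/j+j/N)\qquad\text{for }1\le j\le J/2.$$
By (3.6), $c_j=-\mathrm i/(\pi j)+O(j^{-2}+l^{-1})$. The terms of (3.5) with indices $j$ and $1-j$ are complex conjugates, and
$$\sum_{1\le j\le J/2}2\operatorname{Re}\big(c_jh_\infty(z_j)\big)=\frac1{2\pi}\log N+O(1).$$
The other terms with $|j|\le N$ contribute $O(1)$, since $|c_j|\le1/|j|$ and $|h_\infty|\le1/2$. The terms with $|j|>N$ contribute $O(1)$ by Lemma 3.5, which is uniform in $\mu$.

Thus $H_l(-1)$ tends to a real matrix $uf^T$ with $f^Tu=\frac1{2\pi}\log N+O(1)$. If $K_1$ is large enough, then $f^Tu>m$. For large finite $\mu$ we therefore have $\det(I-H_l(-1)/m)<0$.

*Step 5: failure of convergence.* Multiply $C$, $S$ and the shift by $m$. This restores the original shift and gives a real $A\in\mathcal T_n(m)$ with
$$\det(I-H_l(-1))<0.\tag{4.5}$$
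On each orthant of $\mathbb R^n$, the outer iteration map is affine, with matrix
$$\Phi_E=\mathcal M^l+(I-\mathcal M^l)A^{-1}E,$$
where $E$ is a diagonal sign matrix.

Replace $C$ and $S$ by $C+\varepsilon I$ and $S+\varepsilon I$. Each $\det\Phi_E$ is a rational function of $\varepsilon$ that tends to $1$ as $\varepsilon\to\infty$. We can therefore choose a small $\varepsilon>0$ that preserves (4.5) and makes every $\Phi_E$ nonsingular. Preimages of null sets under the iteration map are then null. Put $b=Ax^*-x^*$.

The real function $\det(I-H_l(\zeta))$ is continuous on $(-\infty,-1]$ and tends to $1$ as $\zeta\to-\infty$. By (4.5), it vanishes at some $\zeta<-1$. Since
$$\det(\zeta I-\Phi_I)=\det(\zeta I-\mathcal M^l)\det(I-H_l(\zeta)),$$
this $\zeta$ is an eigenvalue of $\Phi_I$. Hence $\mathcal E=\{e\in\mathbb R^n:\Phi_I^ke\to0\}$ is a proper subspace.

Suppose that a real orbit converges. Since $I-\mathcal M^l$ is nonsingular, its limit solves (1.1) and so equals $x^*$. The orbit is then eventually positive, and its error eventually lies in $\mathcal E$. Its initial vector thus belongs to the union of the iterated preimages of $x^*+\mathcal E$, which is a null set. ∎

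For the same $A$, $b$ and $\sigma$, the method converges globally with one inner step, by Theorem 3.1. It also converges with every sufficiently large number of inner steps, by (1.2). So the set of constant numbers of inner steps that give global convergence need not be an interval.

Define the *threshold* of a family of parameters $(n,\sigma,(l_k))$ as the infimum of those $m>1/2$ for which Algorithm 1 converges for all these parameters, all $A\in\mathcal T_n(m)$, and all $b$ and $x^{(0)}$.

**Corollary 4.2.** *The thresholds are as follows.*

1. *For $l_k\equiv l$ and all $n$ and $\sigma$, the threshold is $\frac1{3\pi}\log l+O(1)$.*
2. *For given $n$, all $\sigma$ and all constant sequences, it is $\frac1{2\pi}\log n+O(1)$.*
3. *For fixed $\sigma$, $l_k\equiv l$ and all $n$, it is $\frac1{4\pi}\log(\sigma l/\log l)+O(1)$ as $l\to\infty$.*
4. *For all $n$, all $\sigma$ and all sequences bounded by $L$, it lies between $\frac1{3\pi}\log L-K_1$ and $\kappa(L)/2$.*

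*Proof.* The upper bounds in (1) and (2) follow from Theorem 3.2, since $N\le l^{2/3}$ and $N\le n$. For the lower bound in (1), apply Theorem 4.1 with $\sigma=ml^{1/3}$ and $n=\lceil l^{2/3}\rceil$. For that in (2), apply it with $\sigma=m$ and $l=n^2$.

For (3), let $m=\frac1{4\pi}\log(\sigma l/\log l)+a$ with $a$ fixed. As $l\to\infty$, we have $1\le\sqrt{\sigma l/m}\le l^{2/3}$ and
$$\frac1{2\pi}\log\sqrt{\sigma l/m}=m-a+\frac{\log4\pi}{4\pi}+o(1).$$
Theorem 3.2 applies when $a$ is a sufficiently large absolute constant. Theorem 4.1, with $n=\lceil\sqrt{\sigma l/m}\rceil$, applies when $-a$ is.

Statement (4) follows from Theorem 3.1 and the lower bound in (1). ∎

### 4.2. A fractional diffusion equation

The second example of [6] is a space-fractional diffusion equation of order $\alpha\in(1,2)$ with source term $|u|/\varsigma$. The implicit Euler method with step $\tau$ and the shifted Grünwald formula on a grid of width $h$ lead to
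$$A_0u-\frac\tau\varsigma|u|=u_{\rm old},\qquad A_0=I-\frac\tau{h^\alpha}\big(d_+G_\alpha+d_-G_\alpha^T\big).$$
Here $d_\pm\ge0$ are not both zero, and $G_\alpha$ has entries $g_{i-j+1}$. The weights satisfy $g_k=0$ for $k<0$, $g_1=-\alpha$, $g_k>0$ for all other $k$, and $\sum_kg_k=0$; see [10].

The entries $a_{i-j}$ of $A_0$ therefore satisfy $a_0-\sum_{r\ne0}|a_r|>1$. By Gershgorin's theorem, $A_0\in\mathcal T_n(m_0)$ for some $m_0>1/2$. After multiplication by $\varsigma/\tau$, the equation has the form (1.1) with $2m>\varsigma/\tau$.

Theorem 3.1 thus gives global convergence on every spatial grid, for every shift and all $l_k\le L$, whenever
$$\tau\le\varsigma/\kappa(L).$$
For the choice $\tau=\varsigma$ made in [6], one inner step is always enough. For arbitrary $l_k\le15$, it suffices that $\tau\le\varsigma/\sqrt{15}$.

## 5. Conclusions

When the eigenvalues of $C$ and $S$ have real parts at least $m>1/2$, the Picard-CSCS method converges for every shift with one inner step. With $l$ inner steps, the worst-case threshold on $m$ rises to $\frac1{3\pi}\log l+O(1)$. Over all constant $l$ and all shifts, it is $\frac1{2\pi}\log n+O(1)$ for matrices of order $n$.

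These are worst-case statements. We have not computed $K_0$ or $K_1$. The divergent examples use large $l$ and matrices of large norm, and their shift is not tuned to the matrix, so we make no claim of failure for the parameter recommended in [12]. For variable $l_k$ we have found the order of the threshold, but not its leading constant.
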